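# Polynomial-Time Prediction under Latent Switching with Adversarial Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction when each response comes from one of $k$ linear models, selected without being revealed by a softmax or hard linear gate. The setting covers mixtures of experts and piecewise affine regression. Existing efficient methods need a covariate model, a warm start, or an oracle for a non-convex optimization problem. We give an algorithm that needs none of these, allows an adaptive adversary to choose the covariates, and runs in polynomial time for every fixed $k$.

For two softmax-gated groups, its cumulative squared Wasserstein error is $\widetilde O(T^{2/3})$ with no separation condition, and this exponent is minimax optimal. For any fixed $k$, the error is sublinear on the rounds where the group means do not nearly coincide. It is logarithmic when the means are always separated and the gate is non-degenerate. As consequences, we remove the optimization oracle from smoothed prediction of piecewise affine systems with separated modes and i.i.d. noise, and we obtain efficient bandit algorithms for latent groups with adversarial contexts. For statistical query algorithms, the exponent of the running time must grow linearly in $k$.

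*Keywords*: Mixtures of experts; Piecewise affine systems; Distribution-free learning; Defensive forecasting; Minimax rates

## 1 Introduction

Unobserved switching between simple regimes occurs in economics, marketing and control. A customer responds to an offer according to an unrecorded type, and a mechanical system moves according to an unrecorded contact mode. A standard model for both is

$$y_t=\langle\beta_{g_t},x_t\rangle+\epsilon_t,\qquad \Pr(g_t=g\mid x_t)\propto\exp\langle\theta_g,x_t\rangle,\qquad g\in[k].\tag{1}$$

This is the mixture of experts of Jacobs et al. (1991). Replacing the softmax by an argmax gives piecewise affine regression.

In sequential applications the covariates are produced by earlier decisions or by the system itself. They need not be independent or well spread, and the parameters need not be identifiable. The likelihood is not concave, and error minimization over piecewise affine maps is NP-hard (Lauer, 2015). We therefore ask whether model (1) can be predicted in polynomial time when the covariates are arbitrary. To our knowledge this was open even for $k=2$.

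Our starting point is the latent heterogeneous bandit of Chen et al. (2025). Their method rests on the fact that each response is generated by one *realized* group. The response thus provides a soft label for that group, and the gate can be learned by comparing soft labels with predicted probabilities. Their labels are posterior weights, which are reliable only near the true parameters.

We keep the comparison and change the labels. The expression $\prod_{h\ne g}(v-\langle\beta_h,x\rangle)^2$ vanishes at the noiseless response $v$ unless group $g$ was realized. It is a polynomial of degree $O(k)$ in $(x,v)$. A forecaster that is calibrated against all such polynomials is therefore calibrated against these labels without knowing them. The main work is to prove that this calibration forces the forecasts to be accurate.

The paper makes three contributions. First, we give a polynomial-time forecaster for (1) under adversarial covariates. For two groups it needs only norm bounds and attains the minimax exponent. Second, we derive oracle-free regret bounds for piecewise affine prediction and for bandits with latent groups. Third, we show that the dependence on $k$ is unavoidable for statistical query algorithms, and that handling coinciding group means for $k\ge3$ would require learning intersections of two halfspaces.

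### 1.1 Related Works

**Learning Mixtures of Experts.** The EM algorithm for (1) goes back to Jordan and Jacobs (1994). The guarantees of Fruytier et al. (2025) and Chen et al. (2025) are local. Makkuva et al. (2019) give a globally consistent method for standard Gaussian covariates and gates orthogonal to the experts, and they suggest that these conditions are artifacts of the analysis. Candocia et al. (2026) prove global convergence of population gradient EM for well-separated Gaussian clusters. All of these results restrict the covariate distribution. We impose no such restriction, and we predict the conditional law without estimating parameters.

**Piecewise Affine Prediction.** Block et al. (2023a) obtain regret $T^{1-\Omega(1)}$ for directionally smooth covariates, and Block et al. (2023b) improve the dependence on $T$. Both assume a non-convex optimization oracle, which our algorithm does not use. The product of the $k$ linear residuals is the decoupling polynomial of Vidal et al. (2003), and Hojjatinia et al. (2020) correct it for noise. Those methods identify the modes from sufficiently rich data, which an adversary need not supply.

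**Calibration and Moment Methods.** Our algorithm is a form of defensive forecasting (Vovk et al., 2005). Its randomized step follows Foster and Hart (2021) and Zhang et al. (2025), and its potential follows Azoury and Warmuth (2001). The closest algorithm is that of Farina and Perdomo (2026), whose generative forecasts pass large classes of tests. We claim no novelty for this template. Gollakota et al. (2023) deduce accuracy from calibration for single-index models, and our contribution is a set of tests that achieves this for latent switching. We use unbiased moment estimates and Gauss quadrature as Wu and Yang (2020) do for mixtures without covariates.

### 1.2 Notations and Organization

For a measure $Q$ we write $Q[f]=\int f\,dQ$, with $v$ as the variable of integration. The 1-Wasserstein distance is $W_1$. For a polynomial $q(v)$, $\|q\|$ is the Euclidean norm of its coefficients. With $\sigma$ the noise level, both $a\lesssim b$ and $a=O(b)$ hide a factor $(dk(1+\sigma))^{Ck}$. The letters $c,C$ denote positive absolute constants. Running times count real arithmetic operations, with elementary functions and $k\times k$ eigendecompositions as primitives.

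Section 2 formulates the problem, Section 3 gives the algorithm, Section 4 states the guarantees, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Problem Formulation

### 2.1 Latent Switching Regression

Fix $k\ge2$ and a horizon $T\ge3$. Put $\mu_g=\langle\beta_g,x\rangle$ and $\ell_g=\langle\theta_g,x\rangle$ for $x\in\mathbb R^d$. Intercepts are represented by a constant coordinate. We consider two kinds of gate.

- A *softmax gate* has probabilities $\pi_g(x)=e^{\ell_g}/\sum_he^{\ell_h}$.
- A *hard gate* puts all its mass on a maximizer of $\ell_g$, with ties broken by a fixed rule. Here the $\theta_g$ are distinct, and we put $\ell_{gh}=(\ell_g-\ell_h)/\|\theta_g-\theta_h\|$.

In round $t$, an adversary chooses $x_t$ using the entire past. The learner announces a distribution $\widehat Q_t$. A group $g_t\sim\pi(x_t)$ is then drawn, and the learner sees only $y_t=\mu_{g_t}(x_t)+\epsilon_t$.

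### 2.2 Prediction Error

The target is the conditional law of the noiseless response, and the error is measured in $W_1$:

$$Q_t=\sum_g\pi_g(x_t)\,\delta_{\mu_g(x_t)},\qquad \mathrm{err}_t=W_1(\widehat Q_t,Q_t).$$

Let $f(x)=\sum_g\pi_g\mu_g$ be the regression function. Then $|\widehat Q_t[v]-f(x_t)|\le\mathrm{err}_t$. For $N(0,\sigma^2)$ noise, $\mathrm{err}_t/\sigma$ also bounds the total variation error of the predicted density of $y_t$. Finally, let

$$\mathrm{gap}_t=\min_{g\ne h}|\mu_g(x_t)-\mu_h(x_t)|.$$

## 3 Learning under Latent Switching

### 3.1 Polynomial Soft Labels

Define

$$P(v)=\prod_g(v-\mu_g),\qquad P_g(v)=\prod_{h\ne g}(v-\mu_h),\qquad s_g=P_g(\mu_g)^2.$$

Since $P_g(\mu_h)=0$ for $h\neq g$, we have

$$Q_t[P_g^2]=s_g\pi_g,\tag{2}$$

even when some of the means coincide.

Polynomials in the noiseless response have unbiased estimates. Define $a_i$ by $\sum_ia_is^i/i!=1/\mathbb Ee^{s\epsilon}$, and let $H_j(y)=\sum_i\binom ji a_iy^{j-i}$. The generating function of the $H_j$ is $e^{sy}/\mathbb Ee^{s\epsilon}$, so $\mathbb EH_j(v+\epsilon)=v^j$. Moreover, $H_j$ depends only on the first $j$ moments of the noise. We write

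$$Y_t=(H_j(y_t))_{j=1}^{2k-1},\qquad m(Q)=(Q[v^j])_{j=1}^{2k-1}.$$

### 3.2 Forecasts and Tests

Each forecast has the form $\widehat Q=\sum_{j=1}^k\widehat w_j\delta_{\widehat\mu_j}$, with distinct nodes in $[-1,1]$ and positive weights. Set

$$\tau=T^{-1/6},\qquad \phi(v)=(1,\dots,v^{k-1})^\top,\qquad M=\widehat Q[\phi\phi^\top],\qquad \widehat P(v)=\prod_j(v-\widehat\mu_j).$$

We measure the forecast mass near a point by the regularized Christoffel function

$$c(v)=\frac1{\phi(v)^\top(M+\tau I)^{-1}\phi(v)}=\min\big\{\widehat Q[q^2]+\tau\|q\|^2:\ \deg q<k,\ q(v)=1\big\}.\tag{3}$$

The vector $\psi(\widehat Q)$ collects the following statistics.

1. The moments $m(\widehat Q)$ and the coefficients of $\widehat P$.
2. The entries of $\tau(M+\tau I)^{-1}$, and $\widehat Q[v^j\log c(v)]$ for $0\le j\le 2k-2$.
3. The numbers $\lambda_j=\log\max\{\widehat w_j,\xi_0/2\}$ and the coefficients of polynomials $\Lambda_j$. If the nodes are $\gamma_0/3$-separated, the $\Lambda_j$ are their Lagrange basis. Otherwise $\Lambda_j=0$.
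4. For $k=2$ only, the indicator $\chi=\mathbb 1\{\mathrm{Var}(\widehat Q)\ge\tau^2\}$ and the product $\chi\widehat\Delta\widehat\ell$, where $\widehat\Delta=(\widehat\mu_1-\widehat\mu_2)/2>0$ and $\widehat\ell=\frac12\log(\widehat w_1/\widehat w_2)$.

The inputs $\gamma_0,\xi_0\in[1/T,1]$ matter only for Theorem 2(ii) and are otherwise arbitrary.

Let $\Phi(x,\widehat Q)\in\mathbb R^D$ list all monomials of degree at most $8k$ in $x$ and at most $3$ in $\psi(\widehat Q)$. Then $D\lesssim1$. A *test* is a polynomial $J$ in $(x,\psi,v)$ with these degree bounds and degree at most $2k-1$ in $v$. Its coefficients may depend on the true parameters, because the algorithm controls all tests at once.

### 3.3 The Forecasting Algorithm

Every distribution on $[-1,1]$ with at least $k$ support points has a *Gauss quadrature*. This is a distribution on $k$ distinct points of $[-1,1]$ with the same first $2k-1$ moments (Golub and Welsch, 1969).

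> **Algorithm 1.** Take a grid of $N=8k^2T+1$ equally spaced points from $-1$ to $1$. Set $n=\lceil16kT^2\log N\rceil$, $S_0=0\in\mathbb R^{D\times(2k-1)}$ and $\Sigma_0=I_D$. In each round $t$:
>
> 1. Receive $x_t$. Put $\Psi_{t-1}=\mathrm{tr}(S_{t-1}^\top\Sigma_{t-1}^{-1}S_{t-1})$ and $\alpha_t=\sqrt{\log N/(kn\Psi_{t-1})}$, with $\alpha_t=0$ if $\Psi_{t-1}=0$.
> 2. For $i=1,\dots,n$, let $q_i$ be the distribution on the grid proportional to $\exp(\alpha_t\sum_{i'<i}G_{i'}(v))$, and let $\widehat Q^{(i)}$ be its Gauss quadrature. With $\Phi=\Phi(x_t,\widehat Q^{(i)})$, define
> $$G_i(v)=\Phi^\top(\Sigma_{t-1}+\Phi\Phi^\top)^{-1}S_{t-1}\,(v,\dots,v^{2k-1})^\top.$$
> 3. Announce $\widehat Q_t=\widehat Q^{(i)}$ for a uniformly random $i\in[n]$, and observe $y_t$.
> 4. With $\Phi_t=\Phi(x_t,\widehat Q_t)$ and $z_t=Y_t-m(\widehat Q_t)$, set $S_t=S_{t-1}+\Phi_tz_t^\top$ and $\Sigma_t=\Sigma_{t-1}+\Phi_t\Phi_t^\top$.

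One round takes $O(T^3\log T)$ operations.

## 4 Theoretical Analysis

We use two standing conditions.

**(A1)** $\|x_t\|\le1$ and $\|\beta_g\|\le1$. For a softmax gate, $\|\theta_g\|\le B$ for some $B\ge1$, which need not be known.

**(A2)** The $\epsilon_t$ are i.i.d. and independent of the past and of $(x_t,\widehat Q_t,g_t)$. They satisfy $\mathbb Ee^{s\epsilon_t}\le e^{\sigma^2s^2/2}$ for all real $s$, and their first $2k-1$ moments are known.

Condition (A1) only fixes the scale. Condition (A2) includes Gaussian noise of known variance, and Theorem 4 dispenses with knowledge of the moments.

### 4.1 Learning Performance

**Theorem 1.** *Let $k=2$ with a softmax gate, and assume (A1)–(A2). Against every adversary, Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^T\mathrm{err}_t^2\lesssim B^2\,T^{2/3}\log^3T.$$

For i.i.d. covariates, we may freeze the algorithm at a uniformly random round and use it as a predictor. Theorem 1 then shows that mixtures of two experts are learnable to accuracy $\varepsilon$ in time polynomial in $(d,B,\sigma,1/\varepsilon)$, under every covariate distribution on the unit ball.

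**Theorem 2.** *Let $k\ge2$ with a softmax gate, and assume (A1)–(A2).*

*(i) For every $\gamma\in(0,1]$,*

$$\mathbb E\sum_{t=1}^T\mathrm{err}_t\,\mathbb 1\{\mathrm{gap}_t\ge\gamma\}\lesssim\gamma^{-3k}B^{1/3}\,T^{17/18}\log T.$$

*(ii) If $\mathrm{gap}_t\ge\gamma_0$ and $\min_g\pi_g(x_t)\ge\xi_0$ in every round, then*

$$\mathbb E\sum_{t=1}^T\mathrm{err}_t^2\lesssim\gamma_0^{-Ck}(B/\xi_0)^C\log T.$$

In part (i) the algorithm does not know $\gamma$. The adversary may supply any number of rounds with a small gap without harming the guarantee on the remaining rounds. The same holds for hard gates.

**Theorem 3.** *Let $k\ge2$ with a hard gate, and assume (A1)–(A2). Call round $t$ $\gamma$-regular if $\mathrm{gap}_t\ge\gamma$ and $\ell_{g_th}(x_t)\ge\gamma$ for all $h\ne g_t$. For every $\gamma\in(0,1]$,*

$$\mathbb E\sum_{t=1}^T\mathrm{err}_t^2\,\mathbb 1\{t\text{ is }\gamma\text{-regular}\}\lesssim\gamma^{-(4k-5)}\sqrt{T\log T}.$$

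### 4.2 Regret Analysis

Consider the piecewise affine model $y_t=\Theta_{g_t}x_t+\epsilon_t\in\mathbb R^p$, with a hard gate and $\|x_t\|\le1$. We assume the following.

**(B1)** $\|\Theta_g\|_{\rm op}\le1$, and $\|\Theta_g-\Theta_h\|_{\rm op}\ge\Delta_0$ for $g\ne h$, where $\Delta_0\in(0,1]$. The noise vectors are i.i.d. and independent of the past, with an unknown law. Their projections on unit vectors are $\sigma$-sub-Gaussian as in (A2), for a known $\sigma$.

**(B2)** For some $\kappa\ge1$, all unit vectors $u$ and all $\delta>0$, we have $\Pr(|\langle u,x_t\rangle|\le\delta\mid\text{past})\le\kappa\delta$. The past includes the learner's earlier randomization.

For bounded covariates with an appended constant, (B2) follows from the directional smoothness condition of Block et al. (2023a).

**Theorem 4.** *Assume (B1)–(B2). For every fixed $k$, there is an oracle-free algorithm with running time polynomial in $(d,p,\sigma,T)$ whose predictions satisfy*

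$$\mathbb E\sum_{t=1}^T\Big(\|\widehat y_t-y_t\|^2-\|\Theta_{g_t}x_t-y_t\|^2\Big)\lesssim\frac{p^{3/2}\kappa}{\Delta_0}\,T^{1-\frac1{8(k-1)}}\log T.$$

The improvement over Block et al. (2023a,b) is the removal of the oracle. Their bounds have exponents independent of $k$ and cover more general noise, and we do not match those features.

Next consider a bandit in which the adversary presents $x_{t,1},\dots,x_{t,K}$, and the chosen arm $a_t$ returns a response from (1). Define

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_af(x_{t,a})-f(x_{t,a_t})\Big).$$

Stacking the reward and gate features gives the model of Chen et al. (2025). Our benchmark earns at least as much as their regular oracle, which optimizes for the most likely group.

**Theorem 5.** *For fixed $k$ and known $B$, there are polynomial-time policies with the following guarantees.*

- *Under the conditions of Theorem 1, $\mathrm{Reg}(T)\lesssim B\sqrt K\,T^{5/6}\log^{3/2}T$.*
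- *If every arm satisfies the conditions of Theorem 2(ii), $\mathrm{Reg}(T)\lesssim\gamma_0^{-Ck}(B/\xi_0)^C\sqrt{KT\log T}$.*

Neither bound needs a warm start, i.i.d. contexts, a large signal-to-noise ratio, or a margin between arms. They are polynomial in $d$ and do not exploit sparsity.

### 4.3 Lower Bounds

A statistical query of tolerance $\alpha$ returns the mean of a chosen function of $(x,y)$, with values in $[-1,1]$, up to error $\alpha$.

**Theorem 6.** *(i) For $k=2$, $d=B=1$ and $N(0,1)$ noise, every forecaster has $\mathbb E\sum_t\mathrm{err}_t^2\ge cT^{2/3}$ on some instance.*

*(ii) Let $d\ge2k$ and $4ke^{-2d}\le\alpha\le1$. For either gate there is a family of i.i.d. instances with gaps and hard-gate margins at least $cd^{-3}$, and with $B\le Cd^4$, for which the following holds. A statistical query algorithm that achieves $\mathbb E|\widehat f(x)-f(x)|\le1/(24k\sqrt d)$ with probability $2/3$ on every instance needs at least*

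$$\frac{\alpha^2}6\binom{d-1}{2k-1}-1$$

*queries of tolerance $\alpha$.*

Part (i) is the classical obstruction for two-component mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). Together with Theorem 1, it shows that an unknown gate, adversarial covariates and polynomial running time cost nothing in the exponent of $T$. Part (ii) embeds the parity problem of Kearns (1998).

**Remark 1.** The gap condition for $k\ge3$ reflects a known barrier. Take constant experts with $\mu_2=\mu_3\ne\mu_1$, and logits $(0,-\lambda h_1,-\lambda h_2)$ for affine functions $h_1,h_2$ and a large $\lambda$. The response then encodes whether both $h_1>0$ and $h_2>0$. A version of Theorem 1 for $k=3$ would therefore learn intersections of two polynomial-weight halfspaces on the Boolean cube, under every distribution, in polynomial time. No such algorithm is known (Klivans et al., 2004; Alman et al., 2026).

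## 5 Conclusion

A response generated by one realized group contains a polynomial label for that group. Calibration against these labels is enough to predict a latent switching model under arbitrary covariates, whether or not its parameters can be recovered. This settles polynomial-time prediction for two softmax-gated experts at the optimal exponent, and it gives oracle-free algorithms for any fixed number of separated groups.

The results are theoretical, and the polynomial running times are large. We do not claim that the exponents in Theorem 2(i), Theorem 4 or the first part of Theorem 5 are optimal. Group-dependent noise laws also remain open.

---

# Supplementary Materials

## A Proof of Theorems 1–3

For a test $J$, let $\|J\|_*$ be the Euclidean norm of all its coefficients. Let $J_t=J(x_t,\psi(\widehat Q_t),\cdot)$, a polynomial in $v$. The *gain* of $J$ in round $t$ is $Q_t[J_t]-\widehat Q_t[J_t]$. We use two lemmas, both proved in Section C.

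**Lemma 7.** *For every fixed test $J$,*

$$\mathbb E\sum_t\big(Q_t[J_t]-\widehat Q_t[J_t]\big)\lesssim\sqrt{\log T}\,\Big(\|J\|_*^2+\mathbb E\sum_t\|J_t\|^2\Big)^{1/2}.$$

*This remains true if $Y_t$ is replaced by any function of $y_t$ with conditional second moment $O(1)$ and conditional mean within $1/T$ of $m(Q_t)$.*

**Lemma 8.** *Let $\rho_t=\big(\sum_{j=0}^{k-1}\widehat Q_t[v^jP]^2\big)^{1/2}$. Then $\mathbb E\sum_t\rho_t^2\lesssim\log T$ and $\widehat Q_t[P^2]\lesssim\rho_t$.*

We drop the index $t$ within a round, and we write

$$\overline{\mathbb E}=\frac1T\sum_t\mathbb E,\qquad L=B\log T,\qquad A_g=\widehat Q[P_g^2].$$

Note that $A_g$ has degree $2k-2$ in $x$ and degree one in $\psi$. The $\ell_1$ norm of coefficients is submultiplicative, so every test below has $\|J\|_*\lesssim B$ if it involves softmax logits, and $\|J\|_*\lesssim1$ otherwise.

### A.1 Proof of Theorem 1

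Write $\mu_{1,2}=b\pm\Delta$ and $\ell=(\ell_1-\ell_2)/2$, so that $f=b+\Delta\tanh\ell$ and $|\ell|\le B$. The polynomials $b$ and $\Delta\ell$ are unchanged when the two labels are swapped. Within a round we may therefore assume $\Delta\ge0$.

Write the nodes as $\widehat b\pm\widehat\Delta$. Let $\widehat y$ and $V$ be the mean and variance of $\widehat Q$, and put

$$u=b-\widehat y,\qquad\widehat u=\widehat b-\widehat y=-\widehat\Delta\tanh\widehat\ell,\qquad\delta=f-\widehat y=u+\Delta\tanh\ell.$$

Then $\widehat\Delta^2=V+\widehat u^2$. Let $\omega=\tau+\rho/\tau^2$. We have $\rho\le\tau\omega^2\le\omega^2$, and Lemma 8 gives $\overline{\mathbb E}\omega^2\lesssim T^{-1/3}\log T$.

**STEP 1. Reduction to the mean.** Direct calculation gives $\widehat Q[P]=V+u^2-\Delta^2$. Since $\widehat P$ vanishes at the nodes,

$$\widehat Q[(v-\widehat y)P]=\widehat Q[(v-\widehat y)(P-\widehat P)]=-2(u-\widehat u)V.$$

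Hence

$$|V+u^2-\Delta^2|\le\rho,\qquad V|u-\widehat u|\le\rho.\tag{4}$$

Suppose $V\ge\tau^2$. Then $|b-\widehat b|=|u-\widehat u|\le\omega$. The number $\Delta'=\sqrt{V+u^2}$ is within $\omega$ of both $\Delta$ and $\widehat\Delta$. So each node is within $3\omega$ of a group mean.

Suppose $V<\tau^2$. Then $|u^2-\Delta^2|\le2\omega^2$, so $\widehat y$ is within $\sqrt2\,\omega$ of a group mean. Also $\widehat Q$ is within $\tau$, in $W_1$, of the point mass at $\widehat y$.

In both cases $\widehat Q$ is within $3\omega$ of a distribution on $\{\mu_1,\mu_2\}$. The $W_1$ distance between two such distributions equals the difference of their means. Therefore

$$\mathrm{err}\le|\delta|+6\omega.\tag{5}$$

**STEP 2. A test for the mean.** Take $J=rv$, where

$$r=\Delta\ell-\chi\widehat\Delta\widehat\ell+(1-\chi)(B+2)u.$$

Its gain is $r\delta$. If $\chi=1$, then $\cosh\widehat\ell=\widehat\Delta/\sqrt V\le1/\tau$, so $|\widehat\ell|\lesssim\log T$. Hence $\|J_t\|\lesssim L$. We claim that

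$$r\delta\ge\delta^2/4-O(L^2\omega^2).\tag{6}$$

By (4), $|u|\le\Delta+\omega$. Together with Step 1, this gives $|\delta|\le2\Delta+\omega$ and $|r|\lesssim L(\Delta+\omega)$. So (6) holds if $\Delta\le4\omega$.

Assume $\Delta>4\omega$, so that $|r|\lesssim L\Delta$. It suffices to find $r_0,\delta_0$ with

$$r_0\delta_0\ge\delta_0^2,\qquad r=r_0+O(L\omega),\qquad\delta=\delta_0+O(\omega^2/\Delta).\tag{7}$$

Indeed, (7) gives $r\delta\ge\delta_0^2-O(L\omega|\delta_0|+L\omega^2)\ge\delta_0^2/2-O(L^2\omega^2)$, and also $\delta^2\le2\delta_0^2+O(\omega^2)$.

*Case $\chi=0$.* With $s=\mathrm{sgn}(u)$, Step 1 gives $|u-s\Delta|\le2\omega^2/\Delta$. Take $\delta_0=\Delta(\tanh\ell+s)$ and $r_0=\Delta(\ell+(B+2)s)$. Both have sign $s$, and $|r_0|\ge2\Delta\ge|\delta_0|$. So (7) holds.

*Case $\chi=1$.* Take $\delta_0=\Delta(\tanh\ell-\tanh\widehat\ell)$ and $r_0=\Delta(\ell-\widehat\ell)$. The first part of (7) holds because $\tanh$ is increasing and 1-Lipschitz. The second holds because $|\Delta-\widehat\Delta|\le2\omega$.

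For the third, let $F(z)=z/\sqrt{V+z^2}$, so that $\delta-\delta_0=\Delta'F(u)-\Delta F(\widehat u)$. For $z$ between $u$ and $\widehat u$ we have $\sqrt{V+z^2}\ge\Delta-2\omega\ge\Delta/2$, and hence $0\le F'(z)\le8V/\Delta^3$. By (4),

$$|\delta-\delta_0|\le|\Delta'-\Delta|+\frac{8V|u-\widehat u|}{\Delta^2}\le\frac\rho\Delta+\frac{8\rho}{\Delta^2}\le\frac{3\omega^2}\Delta.$$

The last step uses $\rho\le\tau\omega^2$ and $\tau<\Delta/4$. This proves (6).

**STEP 3. Summation.** Lemma 7 gives $\overline{\mathbb E}[r\delta]\lesssim L\sqrt{\log T/T}$. By (5) and (6), $\overline{\mathbb E}\,\mathrm{err}^2\lesssim L^2T^{-1/3}\log T$. ∎

### A.2 Proof of Theorem 2(i)

Put $\eta=\widehat Q[|P|]$, $\zeta=\tau+\eta\tau^{-1/2}$ and $c_g=c(\mu_g)$. Lemma 8 and Jensen's inequality give $\overline{\mathbb E}\eta\lesssim(\log T/T)^{1/4}$. Hence $\overline{\mathbb E}\zeta\lesssim T^{-1/6}\log T$. Steps 1–3 apply in every round, whatever its gap.

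**STEP 1. Forecast mass at the group means.** By (3), $\tau/k\le c\le2$ on $[-1,1]$. The function $c^{-1/2}=\|(M+\tau I)^{-1/2}\phi\|$ is $O(\tau^{-1/2})$-Lipschitz and is at least $2^{-1/2}$. So $\log c$ is $O(\tau^{-1/2})$-Lipschitz.

Since $(v-\mu_g)P_g(v)=P(v)$, every Lipschitz function $F$ on $[-1,1]$ satisfies

$$\big|\widehat Q[P_gF]-F(\mu_g)\widehat Q[P_g]\big|\le\mathrm{Lip}(F)\,\eta.\tag{8}$$

Let $q$ attain the minimum in (3) at $\mu_g$. Then $q(\mu_g)=1$, $\widehat Q[q^2]\le c_g$ and $\|q\|^2\le2/\tau$. Apply (8) with $F=P_g$ and with $F=q$, and then use Cauchy–Schwarz:

$$A_g=P_g(\mu_g)\,\widehat Q[P_gq]+O(\zeta)\le\sqrt{s_gc_gA_g}+O(\zeta)\le\tfrac12(A_g+s_gc_g)+O(\zeta).$$

Conversely, inserting $P_g/P_g(\mu_g)$ in (3) gives $s_gc_g\le A_g+\tau\|P_g\|^2$. This inequality is trivial when $s_g=0$. Thus

$$A_g=s_gc_g+O(\zeta).\tag{9}$$

Define $U_g=\widehat Q[P_g^2(\ell_g-\log c)]$ and $r_g=\ell_g-\log c_g$. We have $P_g(v)^2|\log c(v)-\log c_g|\lesssim\tau^{-1/2}|P(v)|$. With (9), this gives

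$$U_g=s_gc_gr_g+O(L\zeta).\tag{10}$$

The terms $A_g$ and $s_gc_g$ are $O(1)$, and the terms $U_g$ and $s_gc_gr_g$ are $O(L)$.

**STEP 2. A test for the odds.** Take

$$J(v)=\sum_{g,h}P_g(v)^2A_h\,(U_gA_h-U_hA_g).$$

It has degree at most $8k$ in $x$, $3$ in $\psi$ and $2k-2$ in $v$, and $\|J_t\|\lesssim L$. Antisymmetry gives $\widehat Q[J]=0$. The softmax form gives $r_g-r_h=\log\frac{\pi_gc_h}{\pi_hc_g}$. By (2), (9) and (10),

$$Q[J]=\sum_{g<h}s_g^2s_h^2c_gc_h\,(\pi_gc_h-\pi_hc_g)\log\frac{\pi_gc_h}{\pi_hc_g}+O(L\zeta).$$

Put

$$D_{gh}=|\pi_gc_h-\pi_hc_g|,\qquad Z=\sum_{g<h}s_g^2s_h^2c_gc_hD_{gh}^2.$$

For $a,a'\in(0,2]$ we have $(a-a')\log(a/a')\ge(a-a')^2/2$. So the gain is at least $Z/2-O(L\zeta)$, and Lemma 7 yields

$$\overline{\mathbb E}Z\lesssim BT^{-1/6}\log^2T.\tag{11}$$

**STEP 3. A test for missing groups.** Put $R=\sum_g\pi_g/c_g=Q[1/c]$. The function $\tau/c(v)$ is a test with $\|J_t\|\lesssim1$, and $\widehat Q[1/c]=\mathrm{tr}(M(M+\tau I)^{-1})\le k$. Lemma 7 gives

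$$\overline{\mathbb E}R\lesssim k+\tau^{-1}\sqrt{\log T/T}\lesssim1.\tag{12}$$

**STEP 4. Rounds with $\mathrm{gap}\ge\gamma$.** Here $s_g\ge\gamma^{2k}$. Since $D_{gh}\le c_gc_hR$,

$$D_{gh}^3\le c_gc_hD_{gh}^2R\le\gamma^{-8k}ZR.$$

Move each node of $\widehat Q$ to a nearest group mean, and call the result $\widetilde Q=\sum_g\widetilde\pi_g\delta_{\mu_g}$. A node $v$ is at least $\gamma/2$ from all the other means, so it moves by at most $(2/\gamma)^{k-1}|P(v)|$. Hence

$$W_1(\widehat Q,\widetilde Q)\lesssim\gamma^{-k}\eta,\qquad A_g=s_g\widetilde\pi_g+O(\gamma^{-k}\eta).$$

By (9), $|c_g-\widetilde\pi_g|\lesssim\gamma^{-3k}\zeta$. The identity $\pi_g-\widetilde\pi_g=\sum_h(\pi_g\widetilde\pi_h-\pi_h\widetilde\pi_g)$ now gives

$$\mathrm{err}\le W_1(\widehat Q,\widetilde Q)+\sum_g|\pi_g-\widetilde\pi_g|\lesssim\gamma^{-3k}\big(\zeta+(ZR)^{1/3}\big).$$

Hölder's inequality gives $\overline{\mathbb E}(ZR)^{1/3}\le(\overline{\mathbb E}Z)^{1/3}(\overline{\mathbb E}R)^{1/3}$. The claim follows from (11) and (12). ∎

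### A.3 Proof of Theorem 2(ii)

In this proof, $\lesssim$ and $O(\cdot)$ also hide a factor $\gamma_0^{-Ck}(B/\xi_0)^C$.

**STEP 1. The nodes.** Let $e=\|\widehat P-P\|$ and take $J=\widehat P^2-P^2$. The leading terms cancel, so $J$ has degree at most $2k-1$ in $v$. Also $\|J_t\|\lesssim e$. Its gain is

$$Q[\widehat P^2]+\widehat Q[P^2]\ge\xi_0\sum_g(\widehat P-P)(\mu_g)^2\gtrsim e^2,$$

by Lagrange interpolation at the separated points $\mu_g$. For $X=\mathbb E\sum_te_t^2$, Lemma 7 gives $X\lesssim\sqrt{(1+X)\log T}$. Thus $X\lesssim\log T$.

Call a round *good* if $\max_g|\widehat P(\mu_g)|<(\gamma_0/3)^k$. In every other round $e\gtrsim1$. In a good round each $\mu_g$ has a node within $\gamma_0/3$, and these $k$ nodes are distinct. Label them accordingly. They are $\gamma_0/3$-separated, and

$$|\widehat\mu_g-\mu_g|\le(3/\gamma_0)^{k-1}|\widehat P(\mu_g)|\lesssim e.$$

**STEP 2. The weights.** Let $b_j=\sum_g\ell_g\Lambda_j(\mu_g)-\lambda_j$, and let $\bar b$ be the average of the $b_j$. Take

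$$J(v)=\sum_j(b_j-\bar b)\Lambda_j(v).$$

Consider a good round. Put $r_j=\log\pi_j-\lambda_j$ and $F=\|\pi-\widehat w\|$. Since $\Lambda_j(\mu_g)=\mathbb 1\{j=g\}+O(e)$,

$$Q[\Lambda_j]-\widehat Q[\Lambda_j]=\pi_j-\widehat w_j+O(e),\qquad b_j-\bar b=r_j-\bar r+O(e).$$

We have $|r_j|\le(2/\xi_0)|\pi_j-\widehat w_j|$ and $(\pi_j-\widehat w_j)r_j\ge(\pi_j-\widehat w_j)^2/2$. When $\widehat w_j<\xi_0/2$, the second bound follows from $r_j\ge\log2$. Using $\sum_j(\pi_j-\widehat w_j)=0$, we obtain

$$\text{gain}\ge F^2/4-O(e^2),\qquad\|J_t\|\lesssim F+e,\qquad\mathrm{err}\lesssim F+e.$$

In the other rounds these three bounds hold with $F=0$, because $e\gtrsim1$. For $X'=\mathbb E\sum_tF_t^2$, Lemma 7 and Step 1 give

$$X'\lesssim\log T+\sqrt{(X'+\log T)\log T}.$$

Hence $X'\lesssim\log T$, and the claim follows. ∎

### A.4 Proof of Theorem 3

We weight the multiclass perceptron inequality by the polynomial labels. Take

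$$J(v)=\sum_{g\ne h}\ell_{gh}P_g(v)^2A_h.$$

Since $\ell_{gh}=-\ell_{hg}$, we have $\widehat Q[J]=0$. Let $g$ be the selected group. By (2), the gain is $s_g\sum_{h\ne g}\ell_{gh}A_h$. This is nonnegative in every round, and it is at least $\gamma^{2k-1}\sum_{h\ne g}A_h$ in a $\gamma$-regular round.

In such a round, Lagrange interpolation gives

$$v-\mu_g=\sum_{h\ne g}\frac{\mu_h-\mu_g}{P_h(\mu_h)}\,P_h(v),$$

and each coefficient is at most $\gamma^{-(k-2)}$ in absolute value. By Cauchy–Schwarz,

$$\mathrm{err}^2\le\widehat Q[(v-\mu_g)^2]\le k\gamma^{-(2k-4)}\sum_{h\ne g}A_h\le k\gamma^{-(4k-5)}\cdot\text{gain}.$$

Since $\|J_t\|\lesssim1$, Lemma 7 bounds the expected total gain by $O(\sqrt{T\log T})$. ∎

## B Proof for the Regret Results and Lower Bounds

We use the standard bound for exponential weights, which follows from Hoeffding's lemma (Cesa-Bianchi and Lugosi, 2006, Chapter 2). With $N$ experts, gain vectors $G_i$ and step size $\alpha$, the regret is at most

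$$\frac{\log N}\alpha+\frac\alpha2\sum_i\|G_i\|_\infty^2.\tag{13}$$

### B.1 Proof of Theorem 4

The noise is centered, so the regret equals $\mathbb E\sum_t\|\widehat y_t-\Theta_{g_t}x_t\|^2$. Draw a uniformly random orthonormal basis of $\mathbb R^p$ and predict each coordinate separately. For a basis vector $e$, the responses $\langle e,y_t\rangle$ follow the scalar model with $\beta_g=\Theta_g^\top e$. Let $f_t=\langle e,\Theta_{g_t}x_t\rangle$.

**STEP 1. Unknown noise moments.** The coefficients $a_1,\dots,a_{2k-1}$ are $O(1)$, as shown in Section C.1. Run one copy of Algorithm 1 for each point of a grid of candidate coefficients, with $O(T)$ values per coordinate. For a sufficiently fine grid of this size, one copy has bias at most $1/T$. Lemma 7, and hence Theorem 3, applies to that copy.

Let $o_{t,i}\in[-1,1]$ be the forecast mean of copy $i$. Predict their weighted average $o_t$, using exponential weights with gains $-2(o_t-\langle e,y_t\rangle)o_{t,i}$ and step size $T^{-1/2}$. Convexity gives

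$$(o_t-f_t)^2-(o_{t,i}-f_t)^2\le2(o_t-f_t)(o_t-o_{t,i}).$$

Replacing $f_t$ by $\langle e,y_t\rangle$ on the right does not change the expectation. By (13), aggregation therefore adds $O(\sqrt T\log T)$ to the expected error.

**STEP 2. Irregular rounds.** Fix $g\ne h$. By (B2), $\Pr(|\ell_{gh}(x_t)|<\gamma)\le\kappa\gamma$.

Let $w$ be a top left singular vector of $\Theta_g-\Theta_h$. Then $\|\beta_g-\beta_h\|\ge\Delta_0|\langle e,w\rangle|$. A uniform unit vector satisfies $\Pr(|\langle e,w\rangle|\le s)\le s\sqrt p$. With $b=\kappa\gamma\sqrt p/\Delta_0\ge\gamma$, condition (B2) gives

$$\Pr(|\mu_g-\mu_h|<\gamma)\le\mathbb E\min\Big\{1,\frac{\kappa\gamma}{\Delta_0|\langle e,w\rangle|}\Big\}\le\int_0^1\min\{1,b/s\}\,ds\le b\big(1+\log(1/\gamma)\big).$$

**STEP 3. Summation.** An irregular round costs at most $4$. The expected error in one coordinate is therefore

$$\lesssim\gamma^{-(4k-5)}\sqrt T\log T+\frac{\kappa\sqrt p}{\Delta_0}\,\gamma T\big(1+\log(1/\gamma)\big).$$

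Take $\gamma=T^{-1/(8k-8)}$ and sum over the $p$ coordinates. ∎

### B.2 Proof of Theorem 5

Run steps 1–2 of Algorithm 1 for every arm, and let $\widehat f_a$ be the average of the $n$ forecast means for arm $a$. Let $b$ maximize $\widehat f_a$. Following Abe and Long (1999), play $a\ne b$ with probability

$$p_a=\frac1{K+\alpha(\widehat f_b-\widehat f_a)},$$

and play $b$ otherwise. Then run steps 3–4 for the chosen arm, with a fresh random index.

Write $f_a=f(x_{t,a})$. Lemma 3 of Foster and Rakhlin (2020) states that this distribution satisfies

$$\sum_ap_a\big(\max_{a'}f_{a'}-f_a\big)\le\frac{2K}\alpha+\frac\alpha4\sum_ap_a(\widehat f_a-f_a)^2.$$

The chosen covariates form an admissible adaptive sequence. By Jensen's inequality, $\mathbb E(\widehat f_{a_t}-f_{a_t})^2\le\mathbb E\,\mathrm{err}_t^2$. Let $\mathcal E$ be the bound in Theorem 1 or Theorem 2(ii). Taking $\alpha=\sqrt{8KT/\mathcal E}$ gives $\mathrm{Reg}(T)\le\sqrt{2KT\mathcal E}$. ∎

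### B.3 Proof of Theorem 6

**Part (i).** Let $x_t=1$ and $h\le1/2$. Let $Q=\frac23\delta_{-h}+\frac13\delta_{2h}$, and let $Q'$ be its reflection about zero. Both are admissible, both have mean $0$ and variance $2h^2$, and $W_1(Q,Q')=4h/3$.

By Jensen's inequality, each response density is at least $e^{-h^2}$ times the standard normal density. Expanding the difference of the two densities in Hermite polynomials gives

$$\chi^2\le e^{h^2}\sum_{j\ge3}\frac{(Q[v^j]-Q'[v^j])^2}{j!}\le Ch^6.$$

Take $h=cT^{-1/6}$, so that the two laws of the transcript are within total variation $1/2$. Every forecast satisfies

$$W_1^2(\widehat Q_t,Q)+W_1^2(\widehat Q_t,Q')\ge8h^2/9.$$

In each round, the expected squared errors under the two instances thus sum to at least $4h^2/9$. Summing over $t$ proves the claim.

**Part (ii).** Let $x=(1,u)/\sqrt d$ with $u$ uniform on $\{0,1\}^{d-1}$. For a set $S$ of $2k-1$ coordinates, put $n_S=\sum_{j\in S}u_j$. For $g=0,\dots,k-1$, define

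$$\mu_g=\frac{n_S-2g-\frac12}{3k\sqrt d},\qquad\ell_g=d\Big[n_S^2-\big(n_S-2g-\tfrac12\big)^2\Big].$$

Both are linear in $x$, with $\|\beta_g\|\le1$ and $\|\theta_g\|\le Ck^2d^{3/2}$. The gap is $2/(3k\sqrt d)$. The largest logit belongs to $g=\lfloor n_S/2\rfloor$, and it exceeds the others by at least $2d$. This verifies the stated parameter bounds.

Under the hard gate, the noiseless response is $-a\chi_S(u)$, where $a=1/(6k\sqrt d)$ and $\chi_S=(-1)^{n_S}$. The softmax gate changes the mean of any query, and the regression function, by at most $2ke^{-2d}\le\min\{\alpha/2,a/4\}$.

Fix the random bits of an algorithm that makes $q$ queries. Answer each query under the reference law in which the noiseless response is $\pm a$ with an independent fair sign. The hard-gate mean differs from this answer by the Fourier coefficient at $S$ of a function of $u$ bounded by $1$. By Parseval's identity, the answer is valid for all but $4/\alpha^2$ sets $S$.

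If the output succeeds for $S$, then $-\widehat f/a$, clipped to $[-1,1]$, has correlation at least $1/2$ with $\chi_S$. This can hold for at most four sets. The algorithm thus succeeds on at most $4q/\alpha^2+4$ sets. Averaging over its random bits gives

$$\frac{4q}{\alpha^2}+4\ge\frac23\binom{d-1}{2k-1}.\qquad∎$$

## C Proof for the Technical Lemmas

### C.1 Proof of Lemma 7

**STEP 1. Moment bounds.** For complex $|s|\le c/(1+\sigma)$, sub-Gaussianity gives $|\mathbb Ee^{s\epsilon}-1|\le1/2$. Cauchy's estimate then gives $|a_i|\le2\,i!\,(C(1+\sigma))^i$. So $z_t$ has conditional second moment at most some $\nu\lesssim1$.

Every entry of $\psi$ is $O(T^k)$. Hence

$$\sum_t\Phi_t^\top\Sigma_t^{-1}\Phi_t=\sum_t\Big(1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\Big)\le\log\det\Sigma_T\lesssim\log T.\tag{14}$$

**STEP 2. The inner loop.** Write $\Psi=\Psi_{t-1}$. Since $\Phi^\top(\Sigma_{t-1}+\Phi\Phi^\top)^{-1}\Phi\le1$, Cauchy–Schwarz gives $\|G_i\|\le\sqrt\Psi$. On $[-1,1]$ it follows that $|G_i|\le\sqrt{2k\Psi}$ and $|G_i'|\le4k^2\sqrt\Psi$.

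By (13), the average regret of $q_1,\dots,q_n$ against any grid point is at most $2\sqrt{k\Psi\log N/n}\le\sqrt\Psi/(2T)$. Rounding a point of $[-1,1]$ to the grid costs at most another $\sqrt\Psi/(2T)$. Quadrature preserves $q_i[G_i]$. Therefore

$$\frac1n\sum_{i=1}^n\big(Q_t[G_i]-\widehat Q^{(i)}[G_i]\big)\le\frac{\sqrt{\Psi_{t-1}}}T.\tag{15}$$

**STEP 3. The potential.** Since $\Sigma_t\succeq\Sigma_{t-1}$,

$$\Psi_t\le\Psi_{t-1}+2\Phi_t^\top\Sigma_t^{-1}S_{t-1}z_t+\|z_t\|^2\,\Phi_t^\top\Sigma_t^{-1}\Phi_t.$$

Condition on the past and on $x_t$. By (15), and allowing for a bias of $1/T$, the middle term has expectation at most $4\sqrt{\Psi_{t-1}}/T\le2(1+\Psi_{t-1})/T$. Thus

$$\mathbb E\Psi_t\le(1+2/T)\,\mathbb E\Psi_{t-1}+2/T+\nu\,\mathbb E\big[\Phi_t^\top\Sigma_t^{-1}\Phi_t\big].$$

Iterating and applying (14) gives $\mathbb E\Psi_T\lesssim\log T$.

**STEP 4. An arbitrary test.** The constant term of $J_t$ does not affect its gain. Its other coefficients equal $w^\top\Phi_t$ for a fixed matrix $w$ with $\|w\|_F\le\|J\|_*$. By Cauchy–Schwarz,

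$$\sum_t\langle w^\top\Phi_t,z_t\rangle=\mathrm{tr}(w^\top S_T)\le\sqrt{\Psi_T\,\mathrm{tr}(w^\top\Sigma_Tw)}\le\sqrt{\Psi_T}\Big(\|J\|_*^2+\sum_t\|J_t\|^2\Big)^{1/2}.$$

The expectation of the left side differs from the expected total gain by at most $T^{-1}\mathbb E\sum_t\|J_t\|\le(\mathbb E\sum_t\|J_t\|^2)^{1/2}$. Taking expectations and applying Cauchy–Schwarz again proves the lemma. ∎

### C.2 Proof of Lemma 8

Take

$$J(v)=-\sum_{j=0}^{k-1}\widehat Q[v^jP]\;v^jP(v).$$

Since $P$ vanishes on the support of $Q$, the gain is $\rho^2$. Also $\|J_t\|\lesssim\rho$. For $X=\mathbb E\sum_t\rho_t^2$, Lemma 7 gives $X\lesssim\sqrt{(1+X)\log T}$, so $X\lesssim\log T$.

Finally, $\widehat P$ vanishes on the support of $\widehat Q$, and $P-\widehat P$ has degree less than $k$ with coefficients $O(1)$. Hence $\widehat Q[P^2]=\widehat Q[(P-\widehat P)P]\lesssim\rho$. ∎
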